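# THE DIMENSION OF THE SET OF HARD INDICES IN SINGLE FUNCTIONAL INDEX QUANTILE REGRESSION UNDER RIGHT-CENSORING

Claude

*Autonomous unpublished manuscript*

**JEL Classification:** C13, C14, C24

**Abstract:** The distribution of a lifetime $T$ given a projection $\langle\theta,X\rangle$ of a curve is usually estimated under a smoothness hypothesis. This paper determines at how many indices $\theta$ that hypothesis can fail. Censoring is independent, and the dependence of $T$ on $X$ is arbitrary. The law of $X$ has a square-integrable density with respect to a law with a non-degenerate Gaussian component. For every $r<1/2$, a single adaptive kernel estimator converges almost completely at rate $n^{-r}$, locally uniformly where the index has positive density, for all $\theta$ outside a set of Hausdorff dimension at most $1/(1-2r)$ in the infinite-dimensional sphere of indices. For Gaussian curves, no estimator admits a smaller bound. Quantile rates follow under a flatness condition. For Gaussian curves with a simple leading eigenvalue, no estimator is uniformly consistent at the first principal component, whereas the minimax exponent is $1/4$ at its estimate from an independent sample of the same size. For Gaussian curves and centred Gaussian random indices with a polynomial joint spectrum, the density-weighted quadratic minimax risk is $1/n$ times an explicit power of $\log n$.

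**Keywords:** censored data, functional data, Hausdorff dimension, kernel estimator, minimax rate, small ball probability.

## 1. Introduction

Conditioning a lifetime on a whole curve leads to very slow rates, because small balls in a function space carry almost no probability. The single functional index approach of Ferraty, Peuch and Vieu (2003) conditions on one projection instead. Hamri, Mekki, Rabhi and Kadiri (2022) develop it for right-censored responses. Their object is the distribution of $T$ given $\langle\theta,X\rangle$, together with its quantiles. This object exists for every $\theta$, whether or not a single-index model is true. Their simulation takes for $\theta$ an empirical eigenfunction, which is computed without looking at $T$.

Their rates rest on a small ball condition for the projection and a Hölder condition on the conditional distribution. Their uniform theorem requires both at every index of the parameter set. Similar hypotheses appear in Bouchentouf, Djebbouri, Rabhi and Sabri (2014), Attaoui and Ling (2016), and Chaouch, Bouchentouf, Traore and Rabhi (2020). They are also used by Chen, Hall and Müller (2011) for regression with an estimated index, and by Hall and Yao (2005) for vector covariates without a model. Balabdaoui, Henzi and Looser (2023) work under monotonicity.

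At a prescribed index, some hypothesis of this kind is unavoidable. This leaves two questions. Can smoothness fail at many indices at once? Can it fail at the index that a statistician actually uses? This paper answers them with no assumption on how $T$ depends on $X$.

- **Few indices are hard.** Suppose that the law of $X$ satisfies the Gaussian domination condition (H2) below. Hölder regularity of order $\alpha$ then fails on a set of indices of dimension at most $2\alpha+1$. One estimator attains the rate $n^{-r}$ outside a set of dimension at most $1/(1-2r)$. For Gaussian curves this number is optimal among all estimators (Section 3).
- **Estimated indices avoid them.** Under (H2), a rotation-equivariant index computed from a fixed training sample almost surely has an infinitely smooth link. If the rule uses the responses, $T$ is assumed to have a conditional density. For Gaussian curves with a simple leading eigenvalue, and a training sample of size $n$, the minimax exponent at the principal component index is exactly $1/4$ (Section 4).
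- **Small balls help.** For any law of $X$ and a Gaussian random index, an upper bound on the small ball probability of the curves gives a rate, which improves as that probability decreases. For Gaussian curves and centred indices with a polynomial joint spectrum, the exact order of the minimax risk is found (Section 5).

All results concern the law of $T$ given the projection. If a single-index model holds exactly with a rough link, its true index is one of the exceptional ones, and nothing is gained there.

The smoothing effect of projections is classical in geometric measure theory. Averaging a Fourier transform over directions goes back to Kaufman (1968). The Gaussian form used in Section 5 is the method of Berman (1969) for local times (see Geman and Horowitz, 1980). The closest earlier results are the exceptional-set estimates of Falconer (1982) and Peres and Schlag (2000). For a compactly supported square-integrable density on $\mathbb R^d$, they lead, with Sobolev embedding, to the same number $2\alpha+1$. Their proofs use Euclidean Fourier analysis. Here it is replaced by a large sieve inequality that holds in infinite dimension. That inequality expresses the near-orthogonality of Gaussian ridge functions, which Donoho and Johnstone (1989) exploited in the plane.

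In statistics, Hall and Li (1993) and Leeb (2013) describe the covariate given a typical projection. Cuesta-Albertos, García-Portugués, Febrero-Bande and González-Manteiga (2019) use Gaussian random indices for testing. These works do not consider the estimation rates or lower bounds studied here.

Section 2 presents the model and the estimator. Sections 3 to 5 contain the results in the order above, and Section 6 concludes.

## 2. The model and the estimates

### 2.1. The functional framework

Let $X$ take values in a real, separable, infinite-dimensional Hilbert space $\mathcal H$. Let $T\ge0$ be a lifetime and $C\ge0$ a censoring time. One observes $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=1_{T\le C}$. Fix $\tau>0$ and $\kappa\in(0,1/4]$. The following is assumed throughout.

**(H1):** $C$ is independent of $(X,T)$. The marginal distribution functions $F$ of $T$ and $G$ of $C$ are continuous, and $\mathbb P(Y>\tau)\ge\kappa$.

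The target is
$$\Psi(\theta,t,z)=\mathbb P(T\le t\mid\langle\theta,X\rangle=z),\qquad 0\le t\le\tau .$$
At a curve $x$ one takes $z=\langle\theta,x\rangle$.

The notation $U_n=O_{a.co.}(u_n)$ means that $\sum_n\mathbb P(|U_n|>cu_n)<\infty$ for some $c$. The symbol $\lesssim$ denotes inequality up to a constant factor, and $\asymp$ denotes $\lesssim$ in both directions.

### 2.2. The estimators

Let $K$ be a flat-top kernel (Politis and Romano, 1999). Its Fourier transform is smooth and even, takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K_h=h^{-1}K(\cdot/h)$, and let $\bar G_n$ be the Kaplan–Meier estimator of $\bar G=1-G$. Define
$$\hat\psi_h(t,z)=\frac1n\sum_{i=1}^n\frac{\delta_i1_{Y_i\le t}}{\bar G_n(Y_i)}K_h(z-\langle\theta,X_i\rangle),\qquad
\hat\psi_h(\infty,z)=\frac1n\sum_{i=1}^nK_h(z-\langle\theta,X_i\rangle).$$
Let $\hat\Psi_h$ be the ratio $\hat\psi_h(t,z)/\hat\psi_h(\infty,z)$ clipped to $[0,1]$, and set it to $0$ if the denominator is not positive. This is the censored kernel estimator of Hamri et al. (2022), with a different kernel and no smoothing in $t$.

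The bandwidth is chosen by Lepski's method (Lepski, Mammen and Spokoiny, 1997). Put
$$\mathcal B_n=\{2^{-j}:\ n^{-1}\log n\le2^{-j}\le1\},\qquad \sigma_n(h)=\frac{\log n}{\sqrt{nh}} .$$
Let $\|\cdot\|_n$ be the supremum over $t\in[0,\tau]\cup\{\infty\}$ and $|z|\le n$. Let $\hat h$ be the largest $h\in\mathcal B_n$ such that $\|\hat\psi_h-\hat\psi_{h'}\|_n\le4\sigma_n(h')$ for all $h'\le h$ in $\mathcal B_n$. The final estimator is $\hat\Psi=\hat\Psi_{\hat h}$.

### 2.3. Assumptions on the functional variable

Let $\Gamma$ be an injective covariance operator. Each result states which of the following conditions it uses.

**(H2):** The law of $X$ has a density $\rho\in L^2(\nu)$ with respect to the law $\nu$ of $W+R$. Here $W\sim N(0,\Gamma)$, and $R$ is any random element independent of $W$.

**(H3):** $X\sim N(0,\Gamma)$.

Condition (H2) covers any random curve to which an arbitrarily small, independent, non-degenerate Gaussian process is added. By Girsanov's theorem it also covers Brownian motion with a bounded, path-dependent drift. Condition (H3) implies (H2). The class of all models satisfying (H1) and (H3) is denoted by $\mathcal P$.

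Put $|\theta|=\langle\Gamma\theta,\theta\rangle^{1/2}$ and $\mathbb S=\{\theta\in\mathcal H:|\theta|=1\}$. Balls and Hausdorff dimensions in $\mathbb S$ refer to the distance $|\theta-\theta'|$. The set $\mathbb S$ contains Euclidean spheres of every finite dimension.

### 2.4. The non-parametric model

For $t\in[0,\infty]$, $\xi\in\mathcal H$ and integers $j\ge0$, put
$$\Phi(t,\xi)=\mathbb E\big[1_{T\le t}e^{i\langle\xi,X\rangle}\big],\qquad M(\xi)=\sup_t|\Phi(t,\xi)|,\qquad A_j(\theta)=\int_{2^j\le|\omega|<2^{j+1}}M(\omega\theta)\,d\omega .$$
For $\alpha>0$, call $\theta$ *$\alpha$-regular* if $A_j(\theta)=O(2^{-j\alpha})$.

At such an index, Fourier inversion gives a bounded continuous density $\psi(t,\cdot)$ of the measure $\mathbb P(T\le t,\langle\theta,X\rangle\in dz)$. For every $\beta<\alpha$, these densities are bounded in the Hölder space $C^\beta(\mathbb R)$, uniformly in $t$. The function $p=\psi(\infty,\cdot)$ is the density of the index. The version $\Psi=\psi/p$ is used on the open set $\{p>0\}$, which has probability one.

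A compact set $I\subset\{p>0\}$ is called *admissible*, and $\|\cdot\|_I$ denotes the supremum over $t\le\tau$ and $z\in I$. On $I$, the small ball probability of the index is of order $h$, and $\Psi$ is $C^\beta$ in $z$. Regularity therefore implies both of the usual hypotheses in the index variable. It also bounds the bias:
$$\sup_{t,z}|K_h*\psi-\psi|\le B_\theta(h):=\int_{|\omega|>1/h}M(\omega\theta)\,d\omega=O(h^\alpha).\tag{2.1}$$

The lower bounds use the following members of $\mathcal P$. For a measurable $f:\mathcal H\to[1/4,3/4]$, the model $P_f$ has $X\sim N(0,\Gamma)$ and $C$ uniform on $[2\tau,3\tau]$. Given $X$, the lifetime is uniform on $[0,\tau]$ with probability $f(X)$, and uniform on $[\tau,2\tau]$ otherwise. Then
$$\Psi(\theta,\tau,z)=\mathbb E[f(X)\mid\langle\theta,X\rangle=z],\qquad \mathrm{KL}(P_f,P_{f'})\le\tfrac{16}3\,\mathbb E(f-f')^2(X).\tag{2.2}$$
If $f$ is continuous, Gaussian conditioning gives a version of $\Psi$ that is continuous in $z$ for every $\theta\ne0$, and that version is used. Finally, $b$ denotes a fixed continuous function with $1_{[-1,1]}\le b\le1_{[-2,2]}$.

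## 3. Asymptotic study

### 3.1. The dimension of the set of irregular indices

Let $\mathcal E_\alpha$ be the set of $\theta\in\mathbb S$ that are not $\alpha'$-regular for any $\alpha'>\alpha$.

**Theorem 3.1.** *Under (H1) and (H2), $\dim\mathcal E_\alpha\le2\alpha+1$ for every $\alpha>0$.*

For example, the usual Lipschitz condition in the index variable can fail only on a set of indices of dimension at most three.

**Proof.** Put $E_j(\alpha)=\{\theta\in\mathbb S:A_j(\theta)>2^{-j\alpha}\}$. For each $\alpha'>\alpha$, the set $\mathcal E_\alpha$ is contained in $\limsup_jE_j(\alpha')$. By Lemma 3.3 below, this upper limit has zero $s$-dimensional Hausdorff measure whenever
$$\sum_jj^42^{j(2\alpha'+1)}(j2^{-j})^s<\infty ,$$
that is, for $s>2\alpha'+1$. Let $\alpha'\downarrow\alpha$. It remains to prove the three lemmas that follow. ∎

Let $\mathcal D_l$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-l}$. For an interval $U$, put $\Phi_U(\xi)=\mathbb E[1_{F(T)\in U}e^{i\langle\xi,X\rangle}]$. The first lemma is the Rademacher–Menshov decomposition, and needs only (H1).

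**Lemma 3.1.** *For every integer $J\ge0$,*
$$M(\xi)^2\le2(J+1)\sum_{l=0}^J\sum_{U\in\mathcal D_l}|\Phi_U(\xi)|^2+2\cdot4^{-J}.$$

**Proof.** The variable $F(T)$ is uniform, and $\{T\le t\}=\{F(T)\le F(t)\}$ almost surely. The interval $[0,F(t)]$ is a disjoint union of at most one member of each of $\mathcal D_0,\dots,\mathcal D_J$ and a remainder of length at most $2^{-J}$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 3.2.** *Let $\theta_1,\dots,\theta_N\in\mathbb S$ satisfy $|\theta_a\pm\theta_{a'}|\ge u$ for $a\ne a'$ and both signs. For $g\in L^2(\nu)$, put $\hat g(\xi)=\int ge^{i\langle\xi,x\rangle}d\nu$. Then, for $\Omega>0$,*
$$\sum_{a=1}^N\int_{\Omega\le|\omega|<2\Omega}|\hat g(\omega\theta_a)|^2d\omega\le\sqrt{2\pi}\,\big(1+Ne^{-\Omega^2u^2/4}\big)\|g\|_{L^2(\nu)}^2 .$$

**Proof.** Let $S$ be the operator $g\mapsto(\hat g(\omega\theta_a))_{a,\omega}$. The kernel of $SS^*$ is the characteristic functional of $\nu$ at $\omega\theta_a-\omega'\theta_{a'}$. Its modulus is at most $\exp(-|\omega\theta_a-\omega'\theta_{a'}|^2/2)$. With $c=\langle\Gamma\theta_a,\theta_{a'}\rangle$,
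$$|\omega\theta_a-\omega'\theta_{a'}|^2=(\omega'-c\omega)^2+\omega^2(1-c^2).$$
For $a\ne a'$ one has $1-c^2\ge1-|c|\ge u^2/2$. Integrating the kernel bound over $\omega'$ and summing over $a'$ therefore gives at most $\sqrt{2\pi}(1+Ne^{-\Omega^2u^2/4})$. By Schur's test, this bounds $\|SS^*\|=\|S\|^2$. ∎

**Lemma 3.3.** *Under (H1) and (H2), for $j\ge j_0$ the set $E_j(\alpha)$ is covered by at most $c\,j^42^{j(2\alpha+1)}$ balls of radius $j2^{-j}$. The constants $j_0$ and $c$ depend only on $\alpha$ and $\|\rho\|_{L^2(\nu)}$.*

**Proof.** If $\theta\in E_j(\alpha)$, the Cauchy–Schwarz inequality gives
$$\int_{2^j\le|\omega|<2^{j+1}}M(\omega\theta)^2d\omega>2^{-j(2\alpha+1)-1}.$$
One has $\Phi_U=\hat g_U$, where $g_U(x)=\rho(x)\,\mathbb P(F(T)\in U\mid X=x)$. For each $l$, these functions are non-negative with sum $\rho$, so $\sum_{U\in\mathcal D_l}g_U^2\le\rho^2$.

Take $N$ points of $E_j(\alpha)$ separated as in Lemma 3.2, with $u=j2^{-j}$. Lemma 3.1 with $J=j^2$ and Lemma 3.2 with $\Omega=2^j$ give
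$$N2^{-j(2\alpha+1)-1}\le2\sqrt{2\pi}\,(j^2+1)^2\|\rho\|^2\big(1+Ne^{-j^2/4}\big)+N2^{j+2}4^{-j^2}.$$
For $j\ge j_0$, the terms proportional to $N$ on the right total at most half of the left side. Hence $N\lesssim j^42^{j(2\alpha+1)}$. The balls of radius $u$ around a maximal separated family and around its negatives cover $E_j(\alpha)$. ∎

### 3.2. Almost complete convergence and rate

**Theorem 3.2.** *Assume (H1) and (H2). Let $0<r<1/2$ and $\alpha=r/(1-2r)$. For every $\theta\in\mathbb S\setminus\mathcal E_\alpha$ and every admissible $I$,*
$$\|\hat\Psi-\Psi\|_I=O_{a.co.}(n^{-r}).$$
*The excluded set has dimension at most $1/(1-2r)$, and the estimator does not depend on $r$.*

**Proof.** The dimension bound is Theorem 3.1. Let $\theta$ be $\alpha'$-regular with $\alpha'>\alpha$, and take $h\in\mathcal B_n$ with $h\asymp n^{-1/(2\alpha'+1)}$. By (2.1), $B_\theta(h)\le\sigma_n(h)$ for large $n$. Moreover,
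$$\sigma_n(h)\asymp n^{-\alpha'/(2\alpha'+1)}\log n=o(n^{-r}).$$
The result follows from the next lemma, which needs only (H1). ∎

**Lemma 3.4.** *Suppose that $\int M(\omega\theta)d\omega<\infty$ and $p\le\bar p$. Let $n\ge n_0(\bar p,\kappa,K)$, and let $h\in\mathcal B_n$ satisfy $B_\theta(h)\le\sigma_n(h)$. With probability at least $1-n^{-2}$,*
$$\sup_{t\le\tau,\ |z|\le n}p(z)\,|\hat\Psi-\Psi|(\theta,t,z)\le12\,\sigma_n(h).$$

**Proof.** The inequality of Bitouzé, Laurent and Massart (1999), applied with the roles of $T$ and $C$ exchanged, states that for an absolute constant $c_0$ and all $u>0$,
$$\mathbb P\Big(\sqrt n\,\sup_t\,(1-F(t))\,|\bar G_n(t)-\bar G(t)|>u\Big)\le2.5\,e^{-2u^2+c_0u}.\tag{3.1}$$
By (H1), $1-F(\tau)\ge\kappa$ and $\bar G(\tau)\ge\kappa$.

Fix $h'\in\mathcal B_n$, and let $\tilde\psi_{h'}$ be $\hat\psi_{h'}$ with $\bar G$ in place of $\bar G_n$. Its mean is $K_{h'}*\psi$. Its summands are $O(1/h')$ and have variance $O(1/h')$.

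Take a grid of mesh $n^{-3}$ in $[-n,n]$. Take also a grid in $[0,\tau]$ that cuts it into at most $n$ intervals of $F$-probability at most $1/n$. For suitable constants, each of the following holds with probability at least $1-n^{-4}$.

- By Bernstein's inequality, $|\tilde\psi_{h'}-K_{h'}*\psi|\lesssim\sqrt{\log n/(nh')}$ at all grid points.
- By the same inequality, $n^{-1}\sum_i|K_{h'}(z-\langle\theta,X_i\rangle)|\lesssim1$ at all grid points.
- Each time interval contains $O(\log n)$ of the $T_i$.
- By (3.1), $\sup_{t\le\tau}|1/\bar G_n-1/\bar G|\lesssim\sqrt{\log n/n}$.

Moving off the grid in $z$ costs $O(n^{-3}h'^{-2})$. Moving off it in $t$ costs $O(\log n/(nh'))$. Hence $\|\hat\psi_{h'}-K_{h'}*\psi\|_n\lesssim\sqrt{\log n/(nh')}$. For $n\ge n_0$, with probability at least $1-n^{-2}$, this norm is at most $\sigma_n(h')$ for all $h'\in\mathcal B_n$.

On that event, every $h'\le h$ satisfies $\|\hat\psi_{h'}-\psi\|_n\le2\sigma_n(h')$, because $B_\theta(h')\le B_\theta(h)\le\sigma_n(h')$. Thus $\hat h\ge h$, and $\|\hat\psi_{\hat h}-\psi\|_n\le6\sigma_n(h)$.

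Finally, for any bandwidth,
$$p\,|\hat\Psi_h-\Psi|\le|\hat\psi_h(t,\cdot)-\psi(t,\cdot)|+|\hat\psi_h(\infty,\cdot)-p|.\tag{3.2}$$
This is immediate if the denominator is not positive. If it is positive and $\hat\Psi_h>\Psi$, it follows from $\hat\Psi_h\,\hat\psi_h(\infty,\cdot)\le\hat\psi_h(t,\cdot)$. If $\hat\Psi_h<\Psi$, the reverse inequality holds and gives the same conclusion. ∎

### 3.3. Conditional quantile estimation

For $\gamma\in(0,1)$, let $\vartheta(z)=\inf\{t:\Psi(\theta,t,z)\ge\gamma\}$. Let $\hat\vartheta(z)$ be the infimum of the $t\le\tau$ with $\hat\Psi(\theta,t,z)\ge\gamma$, or $\tau$ if there is none. Inversion requires a flatness condition in time, as in Hamri et al. (2022).

**(H4):** There are $c,u_0>0$ and $l\ge1$ such that, for $z\in I$ and $|u|\le u_0$, one has $\vartheta(z)+u\in[0,\tau]$ and $|\Psi(\theta,\vartheta(z)+u,z)-\gamma|\ge c|u|^l$.

**Corollary 3.1.** *In the setting of Theorem 3.2, if (H4) holds at $\theta$, then $\sup_I|\hat\vartheta-\vartheta|=O_{a.co.}(n^{-r/l})$.*

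**Proof.** If $\|\hat\Psi-\Psi\|_I<cu^l$ with $0<u\le u_0$, then $\hat\Psi<\gamma$ on $[0,\vartheta-u]$ and $\hat\Psi>\gamma$ at $\vartheta+u$. Hence $|\hat\vartheta-\vartheta|\le u$. ∎

The same argument transfers the supremum-norm upper bounds of Sections 4 and 5 to quantiles.

### 3.4. Optimality of the dimension

**Theorem 3.3.** *Assume (H3), and let $0<r<1/2$ and $D<1/(1-2r)$. Let $\tilde\Psi_n(\theta)$ be any sequence of estimators, jointly measurable in $\theta$ and the sample, and possibly depending on $\Gamma$. Then there is a continuous $f$ such that, under $P_f$, the statement*
$$\tilde\Psi_n(\theta)-\Psi(\theta,\tau,0)=O(n^{-r})\quad\text{almost surely}$$
*fails on a set of $\theta\in\mathbb S$ of dimension at least $D$. The same holds for estimators of the quantile $\vartheta(0)$ of any order $\gamma<1/4$.*

Consequently, the bounds of Theorems 3.1 and 3.2 cannot be lowered.

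**Proof.** One may assume $D>1$. Choose a compact set $\Theta\subset\mathbb S$ of diameter at most $1$, carrying a probability $\Pi$ with $\Pi(B(\theta,s))\asymp s^D$ for $\theta\in\Theta$ and $s\le1$. A product of self-similar Cantor sets, mapped into a small cap of a finite-dimensional sphere, has this property.

*The prior.* For $k\ge1$, put
$$n_k=2^k,\qquad h_k=n_k^{-1/D},\qquad a_k=(n_kh_k)^{-1/2}\le1 .$$
Let $(u_{kj})_j$ be a maximal $h_k$-separated subset of $\Theta$, and put $b_{kj}(x)=b(\langle u_{kj},x\rangle/h_k)$. For independent uniform signs $\eta_{kj}$, define
$$f_\eta(x)=\frac12+\frac18\sum_{k\ge1}k^{-2}\sin\Big(a_k\sum_j\eta_{kj}b_{kj}(x)\Big).$$
This function is continuous and takes values in $[1/4,3/4]$.

*The effect of one sign.* Fix $\theta\in\Theta$ and $k$, and choose $j$ with $|u_{kj}-\theta|\le h_k$. Let $f_+$ and $f_-$ correspond to $\eta_{kj}=\pm1$, with all other signs fixed. Then
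$$f_+-f_-=\frac1{4k^2}\,\sin(a_kb_{kj})\,\cos\Big(a_k\sum_{i\ne j}\eta_{ki}b_{ki}\Big).$$
By (2.2), the Kullback–Leibler divergence between the two samples of size $n_k$ is at most $n_ka_k^2h_k=1$. Their total variation distance is therefore at most $2^{-1/2}$.

Let $\mathbb E_0$ denote expectation given $\langle\theta,X\rangle=0$. The two targets differ by $\Delta=\mathbb E_0(f_+-f_-)$, and $|\Delta|\le a_k/(4k^2)$.

Under $\mathbb E_0$, for $u\in\Theta$, the variable $\langle u,X\rangle$ is centred normal with variance between $|u-\theta|^2/2$ and $|u-\theta|^2$. In particular, $b_{kj}=1$ with conditional probability at least $2/3$. For $s\ge h_k$, the number of $u_{ki}$ within distance $s$ of $\theta$ is $O((s/h_k)^D)$. Summing over dyadic shells and using $D>1$ gives
$$\mathbb E_0\Big[a_k^2\sum_ib_{ki}^2\Big]\lesssim a_k^2\sum_i\min\Big(1,\frac{h_k}{|u_{ki}-\theta|}\Big)\lesssim a_k^2h_k^{1-D}=1 .$$
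By Markov's inequality, with conditional probability at least $1/3$, both $b_{kj}=1$ and $a_k^2\sum_ib_{ki}^2\lesssim1$.

Averaging the cosine over the other signs gives
$$\prod_{i\ne j}\cos(a_kb_{ki})\ge\exp\Big(-a_k^2\sum_ib_{ki}^2\Big).$$
So the mean of $\Delta$ over those signs is at least $c_1a_k/k^2$, where $c_1>0$ does not depend on $k$ or $\theta$. In view of the upper bound on $|\Delta|$, one has $\Delta\ge c_1a_k/(2k^2)$ with probability at least $2c_1$.

The two-point testing bound, applied conditionally on the other signs, now gives a constant $c_2>0$ such that, under the joint law of $\eta$ and the data,
$$\mathbb P\Big(|\tilde\Psi_{n_k}(\theta)-\Psi(\theta,\tau,0)|\ge\frac{c_1a_k}{4k^2}\Big)\ge c_2\qquad\text{for all }k\text{ and all }\theta\in\Theta .$$

*Passage to one model.* As in the individual lower bounds of Antos, Györfi and Kohler (2000), Fatou's lemma shows that these events occur infinitely often with probability at least $c_2$. Integrate over $\theta\sim\Pi$. By Fubini's theorem, there is one $\eta$ for which they occur infinitely often with positive probability on a set of indices of positive $\Pi$-measure. By the mass distribution principle, that set has dimension at least $D$.

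Since $a_k=n_k^{-(D-1)/(2D)}$ and $(D-1)/(2D)<r$, one has $n_k^ra_k/k^2\to\infty$. This proves the first claim.

Under $P_f$, the quantile of order $\gamma<1/4$ equals $\gamma\tau/\Psi(\theta,\tau,0)$, and the denominator lies in $[1/4,3/4]$. The second claim follows. ∎

## 4. Indices computed from the data

In this section the index is computed from a training sample, independent of the sample used by $\hat\Psi$.

Let $v_1,v_2,\dots$ be orthonormal eigenvectors of $\Gamma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Let $P_k$ be the projection on the span of the first $k$ of them. When $P_k\theta\ne0$, put $w_k(\theta)=P_k\theta/\|P_k\theta\|\in S^{k-1}$. Since $\|P_k\theta\|\le|\theta|/\sqrt{\lambda_k}$, the map $w_k$ is Lipschitz on any part of $\mathbb S$ where $\|P_k\theta\|$ is bounded below. An element of the orthogonal group $O(k)$ acts on this span and fixes its orthogonal complement.

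### 4.1. Equivariant indices

A measurable rule $\hat\theta$ is *equivariant* if applying an orthogonal transformation $O$ to all training curves changes $\hat\theta$ into $\pm O\hat\theta$. The leading empirical eigenfunction is equivariant. So are partial least squares and ridge regression, with or without Kaplan–Meier weights. A rule returns $0$ where it is not uniquely defined up to sign.

**Theorem 4.1.** *Assume (H1) and (H2), and let $\hat\theta$ be an equivariant rule based on a training sample of fixed size. Suppose that the rule uses only the curves, or that $T$ has a conditional density given $X$. Then, almost surely on $\{\hat\theta\ne0\}$, the index $\hat\theta$ is $\alpha$-regular for every $\alpha$. Conditionally on the training sample, $\|\hat\Psi-\Psi\|_I=O_{a.co.}(n^{-r})$ at this index, for every $r<1/2$ and every admissible $I$.*

This includes a true single-index model with a discontinuous link. The constants depend on the training sample.

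**Proof.** The law of the data used by the rule is absolutely continuous with respect to a product law $Q$, under which the curves have law $\nu$ and are independent of the responses. In the second case, this follows by comparing $T$ with an independent exponential variable.

Under $\nu$, the first $k$ coordinates have an everywhere positive conditional density given the other coordinates. Hence, for $O\in O(k)$, the law $Q_O$ of the rotated sample is equivalent to $Q$.

Fix $\alpha$ and $k>2\alpha+2$. By Theorem 3.1, the image under $w_k$ of $\mathcal E_\alpha\cap\{P_k\theta\ne0\}$ has dimension less than $k-1$. It therefore lies in a symmetric Borel null set $V\subset S^{k-1}$.

For any fixed $w\in S^{k-1}$ and a Haar-distributed $O$, the point $Ow$ is uniform. By Fubini's theorem, some $O$ satisfies $Q(Ow_k(\hat\theta)\in V)=0$. By equivariance, $Q_O(w_k(\hat\theta)\in V)=0$, and so $Q(w_k(\hat\theta)\in V)=0$.

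Thus the event that $P_k\hat\theta\ne0$ and $\hat\theta/|\hat\theta|\in\mathcal E_\alpha$ has probability zero. Let $k\to\infty$, and then let $\alpha\to\infty$ through the integers. Regularity is unchanged by rescaling the index, and the rate follows as in Theorem 3.2. ∎

### 4.2. The principal component index

Now let the training sample also have size $n$. Let $\hat\theta_n$ be the leading eigenfunction of its uncentred empirical covariance operator, scaled to lie in $\mathbb S$. Assume (H3) and $\lambda_1>\lambda_2$, and put $\theta_1=v_1/\sqrt{\lambda_1}$. With probability tending to one, $\hat\theta_n$ is unique up to sign, and
$$\min_\pm|\hat\theta_n\pm\theta_1|=O_{\mathbb P}(n^{-1/2})\tag{4.1}$$
(Dauxois, Pousse and Romain, 1982). The index has the standard normal density at every $\theta\in\mathbb S$.

**Theorem 4.2.** *Assume (H3) and $\lambda_1>\lambda_2$.*

*(i) For every $\varepsilon>0$ and every compact $I$, at the index $\hat\theta_n$,*
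$$\sup_{\mathcal P}\mathbb P\big(\|\hat\Psi-\Psi\|_I>n^{-1/4+\varepsilon}\big)\to0 .$$

*(ii) There is $c>0$ such that, for large $n$, every estimator $\tilde\Psi$ based on both samples satisfies*
$$\sup_{\mathcal P}\mathbb P\big(|\tilde\Psi-\Psi(\hat\theta_n,\tau,0)|\ge cn^{-1/4}\big)\ge c .$$

*(iii) No estimator of $\Psi(\theta_1,\tau,0)$ is uniformly consistent over the models $P_f$ with continuous $f$.*

The sampling error of the eigenfunction is thus what makes uniform estimation possible.

**Proof.** (i) The first step is to show that, for each fixed $k\ge2$ and every ball $V\subset S^{k-1}$ of radius $u$,
$$\mathbb P\big(w_k(\hat\theta_n)\in V\cup-V\big)\lesssim(u\sqrt n)^{(k-1)/2}.\tag{4.2}$$
One may assume that $n$ is large and $u\sqrt n$ is small.

Let $Q$ be the law of the training curves, and let $O\in O(k)$ satisfy $\|O-\mathrm{Id}\|\le n^{-1/2}$. Rotation by $O$ changes the non-singular covariance matrix of the first $k$ coordinates by $O(n^{-1/2})$. The Gaussian formula for the $\chi^2$ divergence gives
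$$\int(dQ/dQ_O)^2dQ_O\le(1+O(1/n))^n\lesssim1 .$$
By the Cauchy–Schwarz inequality and equivariance,
$$Q\big(w_k(\hat\theta_n)\in V\cup-V\big)^2\lesssim Q\big(Ow_k(\hat\theta_n)\in V\cup-V\big).\tag{4.3}$$

There are $m\gtrsim(u\sqrt n)^{-(k-1)}$ points of $S^{k-1}$ within $n^{-1/2}$ of the centre of $V$ whose mutual distances exceed $2u$. Each is carried to that centre by a plane rotation $O_i$ with $\|O_i-\mathrm{Id}\|\le n^{-1/2}$. The events on the right of (4.3) for $O_1,\dots,O_m$ are disjoint. One of them therefore has probability at most $1/m$, which proves (4.2).

Assume $\varepsilon<1/4$, and let $J$ be the least integer with $2^J\ge n^{1/2+\varepsilon}$. Put
$$\mathbb S_0=\{\theta\in\mathbb S:|\langle\theta,v_1\rangle|\ge1/(2\sqrt{\lambda_1})\}.$$
The map $w_k$ is Lipschitz on $\mathbb S_0$, and $\hat\theta_n\in\mathbb S_0$ with probability tending to one. Lemma 3.3 with $\alpha=1$ and (4.2) give, uniformly over $\mathcal P$,
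$$\mathbb P\Big(\hat\theta_n\in\mathbb S_0\cap\bigcup_{j\ge J}E_j(1)\Big)\lesssim\sum_{j\ge J}j^42^{3j}\big(j2^{-j}\sqrt n\big)^{(k-1)/2}.$$
For $j\ge J$ one has $2^{-j}\sqrt n\le2^{-2\varepsilon j/(1+2\varepsilon)}$. The sum therefore tends to zero if $k$ is chosen so that $(k-1)\varepsilon\ge4(1+2\varepsilon)$.

With probability tending to one, it follows that $B_{\hat\theta_n}(2^{-J})\le2^{1-J}\le\sigma_n(2^{-J})$. Apply Lemma 3.4 conditionally on the training sample. The error is $O(n^{-1/4+\varepsilon/2}\log n)$, uniformly over $\mathcal P$.

(ii) Put
$$f_\pm(x)=\frac12\pm\frac a{16}\,b\Big(\frac{\langle\theta_1,x\rangle}h\Big),\qquad h=n^{-1/2},\quad a=n^{-1/4}.$$
By (2.2) and Pinsker's inequality, the two laws of all $2n$ observations are within $0.4$ in total variation. By (4.1), there is $A$ such that $\min_\pm|\hat\theta_n\pm\theta_1|\le Ah$ with probability at least $0.9$, under both laws and for large $n$.

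On that event, given $\langle\hat\theta_n,X\rangle=0$, the variable $\langle\theta_1,X\rangle$ is centred normal with variance at most $A^2h^2$. The two targets then differ by at least $(a/8)\,\mathbb P(|N(0,1)|\le1/A)$. The two probabilities of an error of at least half this size sum to at least $1-0.4-0.1$.

(iii) Use the same functions with $a=1$, and let $h\to0$ for fixed $n$. The targets differ by $1/8$, while the total variation distance tends to zero. ∎

## 5. Random indices and arbitrary curves

In this section (H2) is dropped. The index is drawn from $\Pi=N(\theta_0,\Sigma)$, independently of the sample. Let $X'$ be an independent copy of $X$, and put
$$d(X,X')^2=\langle\Sigma(X-X'),X-X'\rangle,\qquad L(\omega)=\mathbb E\exp\big(-\omega^2d(X,X')^2/2\big).$$
The function $L$ is a Laplace transform of the small ball probability of the curves. It depends neither on $\theta_0$ nor on the lifetime.

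### 5.1. Almost complete convergence

**Theorem 5.1.** *Assume (H1). The following hold for $\Pi$-almost every $\theta$ and every admissible $I$.*

*(i) If $\mathbb P(d(X,X')\le u)\lesssim u^s$ for all $u>0$, with $s>2$, then $\theta$ is $\alpha$-regular for all $\alpha<s/2-1$. Moreover, $\|\hat\Psi-\Psi\|_I=O_{a.co.}(n^{-r})$ for all $r<(s-2)/(2s-2)$.*

*(ii) If $L(\omega)\lesssim\exp(-c|\omega|^q)$ with $c,q>0$, then*
$$\|\hat\Psi-\Psi\|_I=O_{a.co.}\big(n^{-1/2}(\log n)^{1+1/(2q)}\big).$$

**Proof.** Let $(X',T')$ be an independent copy of $(X,T)$. The Gaussian characteristic functional gives
$$\mathbb E_\Pi|\Phi_U(\omega\theta)|^2\le\mathbb E\Big[1_{F(T)\in U}\,1_{F(T')\in U}\,e^{-\omega^2d(X,X')^2/2}\Big].\tag{5.1}$$
The sum of the right side over $U\in\mathcal D_l$ is at most $L(\omega)$. Lemma 3.1 with $J=\lceil\log_2(1/L(\omega))\rceil$ then gives $\mathbb E_\Pi M(\omega\theta)^2\lesssim L(\omega)^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$.

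In case (i), $L(\omega)\lesssim|\omega|^{-s}$. Hence $\sum_j2^{j\alpha}A_j(\theta)$ has finite mean for $\alpha<s/2-1$, and the rate follows as in Theorem 3.2.

In case (ii), take $\varepsilon=1/2$. Then $\int M(\omega\theta)e^{c|\omega|^q/8}d\omega$ has finite mean, so $B_\theta(h)=O(e^{-ch^{-q}/8})$ for almost every $\theta$. Apply Lemma 3.4 with $h$ of order $(\log n)^{-1/q}$, with a sufficiently small constant. ∎

### 5.2. The minimax risk

If $\int L<\infty$, then by (5.1) the index has a square-integrable density $p_\theta$ for almost every $\theta$. For an estimator $\tilde\Psi$, which may depend on $\theta$, put
$$\mathcal R(\tilde\Psi)=\mathbb E\int\big(\tilde\Psi(\theta,\tau,z)-\Psi(\theta,\tau,z)\big)^2p_\theta(z)^2\,dz .$$
The expectation is over both the index and the sample.

**Theorem 5.2.** *(i) Under (H1), if $\int L<\infty$, then for all $h>0$,*
$$\mathcal R(\hat\Psi_h)\le c(\kappa)\Big(\frac1{nh}+\int_{|\omega|>1/h}L(\omega)\,d\omega\Big).$$

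*(ii) Assume (H3) and $\theta_0=0$. Suppose that the eigenvalues of $\Gamma^{1/2}\Sigma\Gamma^{1/2}$ satisfy $s_k\asymp k^{-2/q}$, with $0<q<2$. Then*
$$\inf_{\tilde\Psi}\sup_{\mathcal P}\mathcal R(\tilde\Psi)\asymp\frac{(\log n)^{1/q}}n .$$

**Remark 5.1.** If $X$ and $\theta$ are independent Brownian motions in $L^2[0,1]$, then $q=1/2$, and the minimax risk is of order $(\log n)^2/n$.

Part (i) is uniform in $\theta_0$, so $\theta_0$ may be selected in any way from an independent training sample of any size. If $L$ is as in Theorem 5.1(ii) and $\Sigma$ is replaced by $\varepsilon^2\Sigma$, the choice $h\asymp\varepsilon(\log n)^{-1/q}$ gives the risk bound $O((\log n)^{1/q}/(n\varepsilon))$.

**Proof.** (i) For $t\in\{\tau,\infty\}$, the Fourier transform of $\hat\psi_h(t,\cdot)$ is that of $K_h$ times a weighted empirical version $\hat\Phi$ of $\Phi(t,\omega\theta)$.

The weights $\delta_i/\bar G_n(Y_i)$ are at most $n$. By (3.1), $\sup_{t\le\tau}|\bar G_n-\bar G|$ has second moment $O(1/n)$, and it exceeds $\kappa/2$ with exponentially small probability. Hence $\mathbb E|\hat\Phi-\Phi|^2\lesssim1/n$, uniformly in $\omega$ and $\theta$. As in (5.1), $\mathbb E_\Pi|\Phi(t,\omega\theta)|^2\le L(\omega)$. The result follows from (3.2) and Plancherel's theorem.

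(ii) *Upper bound.* One has
$$L(\omega)=\prod_k(1+2\omega^2s_k)^{-1/2}\lesssim e^{-c|\omega|^q}.$$
Apply (i) with $h=(A\log n)^{-1/q}$ and $A$ large.

*A subspace containing the low frequencies.* Diagonalisation gives $\langle\theta,X\rangle=\sum_k\sqrt{s_k}\,\zeta_kW_k$. Here the $\zeta_k$ are independent standard normal functions of $\theta$, and the $W_k$ are independent standard normal functions of $X$. Let $e_m(X)$ be the orthonormal Hermite polynomials in $(W_k)$, indexed by finitely supported multi-indices $m$. Put $\chi=e^{i\omega\langle\theta,X\rangle}$.

By the Hermite generating function, for fixed $\theta$ the numbers $|\mathbb E[\chi e_m]|^2$ form a probability law on multi-indices. Under it, the $m_k$ are independent Poisson variables with means $\omega^2s_k\zeta_k^2$. After averaging over $\theta$, the mean of $m_k$ is at most $\mu_k=\Omega^2s_k$ whenever $|\omega|\le\Omega$.

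The typical-set argument of source coding now applies. Let $g$ be the product of geometric laws on $\{0,1,\dots\}$ with means $\mu_k$. Under the averaged law,
$$\mathbb E[-\log g(m)]\le S(\Omega):=\sum_k\big\{\log(1+\mu_k)+\mu_k\log(1+1/\mu_k)\big\}\lesssim\Omega^q .$$
The last bound follows by comparison with an integral, since the summand increases with $\mu_k$ and $q<2$.

The set $\mathcal A=\{m:-\log g(m)\le2S(\Omega)\}$ has at most $e^{2S(\Omega)}$ elements. By Markov's inequality it has probability at least $1/2$. Choose $\Omega\asymp(\log n)^{1/q}$ so that $\#\mathcal A\le n/8$. Let $\mathrm{pr}$ be the orthogonal projection on the span of $(e_m)_{m\in\mathcal A}$. Then
$$\mathbb E_\Pi\|\mathrm{pr}\,\chi\|^2\ge1/2\qquad\text{for }|\omega|\le\Omega .\tag{5.2}$$

*The prior.* Put $v(x)=n^{-1}\sum_{m\in\mathcal A}e_m(x)^2$ and $B=\{v\le1\}$, so that $\mathbb P(X\notin B)\le1/8$. For a standard normal vector $\beta=(\beta_m)_{m\in\mathcal A}$, define
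$$f_\beta=\frac12+\frac14\,1_B\,e^{(v-1)/2}\,\sin\Big(n^{-1/2}\sum_{m\in\mathcal A}\beta_me_m\Big).$$
This function takes values in $[1/4,3/4]$. By orthonormality of the $e_m$, the Fisher information matrix of the sample is at most $\mathrm{Id}/3$. That of the prior is $\mathrm{Id}$. Moreover,
$$\mathbb E_\beta\Big[\frac{\partial f_\beta}{\partial\beta_m}\Big]=\frac{e^{-1/2}}{4\sqrt n}\,1_B\,e_m .$$

The van Trees inequality (Gill and Levit, 1995) therefore gives, for a smooth bounded real functional $\phi(\beta)$ and any bounded estimator $\tilde\phi$,
$$\mathbb E(\tilde\phi-\phi)^2\ge\tfrac34\,\|\mathbb E\nabla\phi\|^2 .$$
Indeed, integration by parts shows that the mean of $(\tilde\phi-\phi)$ times the joint score is $\mathbb E\nabla\phi$. The covariance of that score is at most $\frac43\mathrm{Id}$.

One may assume that $\tilde\Psi$ takes values in $[0,1]$. Let $\tilde\Phi(\omega)$ be the Fourier transform of $\tilde\Psi(\theta,\tau,\cdot)p_\theta$. Apply the inequality to the real and imaginary parts of $\Phi(\tau,\omega\theta)=\mathbb E[f_\beta(X)\chi]$. For fixed $\theta$ and $\omega$,
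$$\mathbb E|\tilde\Phi(\omega)-\Phi(\tau,\omega\theta)|^2\gtrsim\frac1n\|\mathrm{pr}(1_B\chi)\|^2\ge\frac1n\Big(\frac12\|\mathrm{pr}\,\chi\|^2-\frac18\Big).$$
Average over $\theta$, use (5.2), and integrate over $|\omega|\le\Omega$. By Plancherel's theorem, the Bayes risk is at least a constant times $\Omega/n$. ∎

## 6. Conclusion

Under independent censoring and (H2), smoothness in the index variable holds automatically outside a finite-dimensional set of indices, whatever the relation between the lifetime and the curve. The rate $n^{-r}$ can fail on a set of dimension at most $1/(1-2r)$, and for Gaussian curves no estimator improves this number. Under the conditions of Section 4, indices estimated in the usual equivariant ways avoid the exceptional set. For the Gaussian principal component index, this gives a uniform rate with the exact exponent $1/4$.

Two questions remain open. The first is the dimension of the exceptional set when (H2) fails, where only the almost-everywhere statement of Theorem 5.1 is proved. The second is the uniform rate at a non-randomised index estimated from the responses, when the training sample grows with $n$.
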